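# Tight FPT Bounds for Constrained k-Center and k-Supplier with Hard Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal and Jaiswal gave 2- and 3-approximation algorithms for constrained $k$-center and $k$-supplier that make $k^{O(k)}\cdot n$ calls to a partition algorithm. Their algorithms use *soft* assignment, in which several clusters may share a center. They asked for an extension to *hard* assignment, in which the centers must be distinct. We show that neither guarantee extends in general, and we determine what replaces it.

- For $k$-center, the factor 2 becomes 3. Their *hybrid* problem, which bounds cluster sizes and color counts, has no FPT $(3-\varepsilon)$-approximation with hard assignment unless $\mathsf{FPT}=\mathsf{W}[1]$.
- For $k$-supplier, the factor 3 survives, but the dependence on $k$ becomes $2^{\Theta(k^2)}$. Assuming ETH, the problem with cluster-wise color bounds has no $(5-\varepsilon)$-approximation in time $2^{o(k^2)}\cdot n^{O(1)}$.
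- Both bounds are tight. For every constrained problem with a polynomial time partition algorithm, we obtain factor 3 for $k$-center and 5 for $k$-supplier in time $k^{O(k)}\cdot n^{O(1)}$, and factor 3 for $k$-supplier in time $2^{O(k^2)}\cdot n^{O(1)}$.

Both lower bounds use an unbounded number of colors and no outliers. The algorithms extend to $m$ outliers at an extra factor of $(k+m)^{O(k)}$ in the running time.

## 1 Introduction

We first define the two versions of the problem that this paper compares.

**Definition 1.1 (Constrained $k$-Supplier).** We are given a set $C$ of clients and a set $L$ of at least $k$ locations in a metric space $(\mathcal X,d)$, and a family $\mathbb S$ of feasible clusterings. A *clustering* is a tuple $\mathbb O=(O_1,\dots,O_k)$ of disjoint, possibly empty, sets with union $C$. The task is to find $\mathbb O\in\mathbb S$ and $F=(f_1,\dots,f_k)\in L^k$ minimizing
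$$\operatorname{rad}(F,\mathbb O)=\max_i\ \max_{x\in O_i} d(x,f_i).$$
The *soft* version allows any $F$. The *hard* version requires $f_1,\dots,f_k$ to be distinct. In the *outlier* version, a clustering may omit up to $m$ clients.

The $k$-center problem is the case $L=C$. We write $n=|C\cup L|$, and $m=0$ unless stated otherwise. If clients pay $d(\cdot,\cdot)^z$, then every factor $\alpha$ in this paper becomes $\alpha^z$, in the upper and lower bounds alike.

Goyal and Jaiswal [GJ] solve the soft version in two steps. They compute a list of $k^{O(k)}\cdot n$ center sets without looking at the constraints. They then find the best feasible clustering for each center set. This gives factors 2 for $k$-center and 3 for $k$-supplier, which are optimal in FPT time unless $\mathsf{FPT}=\mathsf W[2]$. Their conclusion asks for an extension to hard assignment.

Our lower bounds concern the two problems in Table 1. In both, the clients are partitioned into color classes $C_1,\dots,C_\omega$, and $\omega$ is not a parameter.

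| # | Problem | Constraints, for all $i\in[k]$ and $c\in[\omega]$ |
|---|---|---|
| 1 | Hybrid (upper bounds only) | $\lvert O_i\rvert\le r_i$ and $\lvert O_i\cap C_c\rvert\le\beta_c$ |
| 2 | Color-capacitated | $\lvert O_i\rvert\le r_i$ and $\lvert O_i\cap C_c\rvert\le\beta_{i,c}$ |

**Table 1:** The problems used in the lower bounds.

The hybrid problem is the one through which [GJ, Appendix D] treats six of its eight constraint types. The color-capacitated problem lets the color bounds depend on the cluster, and the same flow network handles it after a change of edge capacities. Thus, the soft versions of both problems have factors 2 and 3 in time $k^{O(k)}\cdot n^{O(1)}$. The hard versions behave differently.

**Theorem 1 (Main Result).** *Let $\varepsilon>0$ and let $g$ be any computable function. The hard hybrid $k$-center problem has no $(3-\varepsilon)$-approximation in time $g(k)\cdot n^{O(1)}$ unless $\mathsf{FPT}=\mathsf W[1]$. It has none in time $g(k)\cdot n^{o(k)}$, assuming randomized Gap-ETH. This holds even if all $\beta_c$ are equal and the $r_i$ take only two values.*

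**Theorem 2 (Main Result).** *Let $\varepsilon>0$. Assuming ETH, the hard color-capacitated $k$-supplier problem has no $(5-\varepsilon)$-approximation in time $2^{o(k^2)}\cdot n^{O(1)}$. This holds even without the size bounds $r_i$.*

For the matching algorithms, we adapt the two ingredients of the framework. Call a tuple in $L^k$ *hard* if its entries are distinct.

**Definition 1.2 (Hard $\alpha$-List).** A list $\mathcal L$ of hard tuples is a *hard $\alpha$-list* if the following holds. For every hard tuple $F$ and all sets $\mathbb O=(O_1,\dots,O_k)$ whose union omits at most $m$ clients, some $F'\in\mathcal L$ satisfies $\operatorname{rad}(F',\mathbb O)\le\alpha\cdot\operatorname{rad}(F,\mathbb O)$. The sets $O_i$ are allowed to overlap.

**Definition 1.3 (Partition Algorithm).** Given a tuple $F$, a partition algorithm returns a clustering $\mathbb O\in\mathbb S$ that minimizes $\operatorname{rad}(F,\mathbb O)$.

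**Theorem 3.** *With $m$ outliers, one can deterministically compute:*

*(a) a hard 3-list for $k$-supplier in time $2^{k^2/4}\cdot(k+m)^{O(k)}\cdot n^{O(1)}$;*

*(b) a hard 5-list for $k$-supplier in time $(k+m)^{O(k)}\cdot n^{O(1)}$;*

*(c) a hard 3-list for $k$-center in time $(k+m)^{O(k)}\cdot n^{O(1)}$.*

Running a partition algorithm on each tuple of the list and keeping the best result gives the following.

**Corollary 3.1.** *Suppose a constrained problem has a partition algorithm with running time $T$. Then its hard version can be approximated within each factor of Theorem 3, in $T$ times the corresponding running time.*

The corollary covers the hard versions of all eight problems in [GJ], with outliers. Their flow network is already solved for a fixed map from clusters to centers. Their algorithm for the fair and $\ell$-diversity problems forms one cluster per center; its running time has the number of color classes as an additional parameter. For the fault-tolerant problem, take $O_i$ in Definition 1.2 to be all non-outliers within the optimal radius of $f_i$, and evaluate each listed tuple directly.

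Table 2 shows the resulting thresholds.

| Assignment and dependence on $k$ | $k$-Center | $k$-Supplier |
|---|---|---|
| Soft, from $k^{O(k)}$ to any computable $g(k)$ [GJ] | 2 | 3 |
| Hard, from $k^{O(k)}$ to $2^{o(k^2)}$ | **3** | **5** |
| Hard, from $2^{O(k^2)}$ to any computable $g(k)$ | **3** | **3** |

**Table 2:** Optimal FPT approximation factors for the color-capacitated problem, assuming ETH.

For algorithms that work through lists, the quadratic exponent is needed unconditionally.

**Theorem 4.** *For every $k$ divisible by 4, there is a $k$-supplier instance with $n=2^{O(k)}$ on which every hard $\alpha$-list with $\alpha<5$ has size at least $2^{k^2/8-O(k\log k)}$.*

Finally, the two capacity values in Theorem 1 are needed, at least against randomized algorithms. When all $r_i$ are equal, the allowed clusters of Problem 1 are the independent sets of a truncated partition matroid. In Appendix B, we prove the following.

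**Theorem 5.** *Consider hard $k$-center without outliers, where the only constraint is that every cluster is independent in one given matroid on $C$. Given an independence oracle, a randomized algorithm finds a 2-approximation with probability at least $1/2$ in time $k^{O(k)}\cdot n^{O(1)}$.*

## 2 Related Work

The constrained clustering framework is due to Ding and Xu [DX]. Bhattacharya, Jaiswal and Kumar [BJK] formalized the list problem and proved list-size lower bounds for Euclidean $k$-means. For metric $k$-median, Goyal, Jaiswal and Kumar [GJK] handle hard assignment with factor $3+\varepsilon$ and lists of size $(k/\varepsilon)^{O(k)}$. Theorem 4 shows that this has no analogue for $k$-supplier.

The work closest to our algorithms, apart from [GJ], is that of Dai, Li and Peng [DLP]. They give an FPT 3-approximation for hard $k$-supplier with capacities attached to locations. Their argument is specific to capacities, whereas Theorem 3 does not depend on the constraints. For uniform capacitated $k$-center, Khuller and Sussmann [KS] gave polynomial time factors 6 with hard assignment and 5 with soft assignment.

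Lower bounds of 3 for $L=C$ are known when capacities are attached to locations. Cygan, Hajiaghayi and Khuller [CHK] proved such an NP-hardness result for $k$-center. For the sum of radii, Feng *et al.* [FLF+] showed that the optimal FPT factor rises from 2 to 3 once there are two capacity values, under both soft and hard assignment. These reductions use capacities to make most points useless as centers. In our problems, any cluster may be centered at any location, and the additional hardness comes from distinctness alone. We are not aware of an earlier separation between the soft and hard versions in this framework.

Our proofs use several known tools:

- Section 4 starts from the bi-criteria solution of [GJ].
- Lemma 10 is a standard random construction of a generalized cover-free family [SW].
- Appendix A adapts the set cover gadgets of Lund and Yannakakis [LY] and Feige [Fei], and the hashing approach to parameterized gaps of Karthik, Laekhanukit and Manurangsi [KLM].
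- Appendix B samples centers from clusters, as is common for capacitated sum of radii (see [FG]).

## 3 Notations

We write $[t]=\{1,\dots,t\}$ and $d(x,A)=\min_{a\in A}d(x,a)$. The set of locations within distance $R$ of $x$ is $\operatorname{ball}(x,R)$. A location *$R$-covers* a set of clients if it is within distance $R$ of each of them. The optimal radius of the unconstrained problem with $m$ outliers is $R_0$.

Our lower bound instances are unweighted graphs. The metric is always the shortest-path distance truncated at 5.

## 4 Algorithm for Hard List k-Supplier

### 4.1 From a Bi-Criteria Solution to a Hard List

The algorithm of [GJ, Section 4.1] finds $O(k\log n)$ locations that serve all but $m$ clients within distance $R_0$. Adding a nearest location for each remaining client, as in [GJ, Section 4.2], gives the following.

**Lemma 6 ([GJ]).** *In polynomial time, one can find $H\subseteq L$ with $|H|\le m+O(k\log n)$ such that $d(x,H)\le\max\{R_0,\,d(x,L)\}$ for every client $x$.*

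Let $\nu(x)$ be a nearest point of $H$ to $x$. Since $(\log n)^k\le k^{O(k)}\cdot n$, we have $(|H|+1)^k\le(k+m)^{O(k)}\cdot n^{O(1)}$.

**Proof of Theorem 3.** The algorithm enumerates guesses for candidate sets $\Lambda_1,\dots,\Lambda_k\subseteq L$. For each guess, it uses bipartite matching to look for distinct representatives $g_i\in\Lambda_i$. If they exist, it adds $(g_1,\dots,g_k)$ to the list.

Fix $F$ and $\mathbb O$ as in Definition 1.2, and let $R=\operatorname{rad}(F,\mathbb O)\ge R_0$. The algorithm guesses $R$ among $O(n^2)$ values. It suffices to exhibit a guess that has distinct representatives and in which every member of $\Lambda_i$ $\alpha R$-covers $O_i$.

By Lemma 6, $d(x,\nu(x))\le R$ for every $x\in O_i$. Let $T_i=\{\nu(x):x\in O_i\}$. The triangle inequality gives two facts.

1. Every point of $T_i$ is within $2R$ of $f_i$. Hence, it $3R$-covers $O_i$.
2. Every location within $2R$ of all points of $T_i$ also $3R$-covers $O_i$. The location $f_i$ is one of these.

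*(a)* We let indices reserve distinct points of $H$. First, every $i$ with $f_i\in H$ reserves $f_i$. Then each remaining $i$, in turn, reserves an unreserved point of $T_i$ if one exists. Let $P$ be the set of reserved points, and let $\mu=|P|$. If $i$ reserves nothing, then $T_i\subseteq P$ and $f_i\notin H$.

If $i$ reserves $h$, set $\Lambda_i=\{h\}$. Otherwise, let $\Lambda_i$ consist of all locations within $2R$ of every point of $T_i$. By the two facts, every member of $\Lambda_i$ $3R$-covers $O_i$. The reserved points, together with the $f_i$ of the other indices, are distinct representatives.

To obtain these sets, the algorithm guesses the reservations in at most $(|H|+1)^k$ ways. It then guesses the remaining sets $T_i\subseteq P$ in $2^{\mu(k-\mu)}\le2^{k^2/4}$ ways.

*(b)* If $O_i$ is empty, set $\Lambda_i=L$. Otherwise, guess one point $h\in T_i$ and set $\Lambda_i=\operatorname{ball}(h,2R)$. By Fact 1, this set contains $f_i$, and its members $5R$-cover $O_i$. There are at most $(|H|+1)^k$ guesses.

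*(c)* Here $f_i$ is a client with $d(f_i,L)=0$, so $d(f_i,\nu(f_i))\le R$. Guess $\nu(f_i)$ and set $\Lambda_i=\operatorname{ball}(\nu(f_i),R)$. This set contains $f_i$, and its members $3R$-cover $O_i$. There are $|H|^k$ guesses. ∎

### 4.2 Lower Bound on the List Size

**Proof of Theorem 4.** Let $k=4p$. Let $\mathcal T$ be the family of subsets of $[p]$ of size $\lceil p/2\rceil$, and let $K=|\mathcal T|\ge2^p/(p+1)$. The locations are *hubs* $h_1,\dots,h_p$ and vertices $f_{i,T}$ for $i\in[3p]$ and $T\in\mathcal T$. For each $f_{i,T}$ and each $j\in T$, create a client adjacent to exactly $f_{i,T}$ and $h_j$.

Every sequence $(T_1,\dots,T_{3p})\in\mathcal T^{3p}$ defines a clustering. For $i\le3p$, the cluster $O_i$ consists of the neighbors of $f_{i,T_i}$. The cluster $O_{3p+j}$ consists of the remaining neighbors of $h_j$. This clustering has radius 1 with distinct centers.

A client at distance less than 5 from $f_{i',T'}$ is adjacent to a hub $h_j$ with $j\in T'$. Therefore, $f_{i',T'}$ covers $O_i$ with radius below 5 only if $T_i\subseteq T'$, that is, $T_i=T'$.

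A hard tuple contains at most $p$ hubs. If it achieves radius below 5, it thus determines at least $2p$ of the sets $T_i$. So it works for at most $K^p$ of the $K^{3p}$ sequences. The list needs at least $K^{2p}=2^{k^2/8-O(k\log k)}$ tuples. ∎

## 5 FPT Hardness: k-Center Problem

Any client of a radius-1 cluster covers that cluster with radius 2. Hence, a radius-2 solution can imitate the intended centers and also reach additional clients. We absorb this extra power by reducing from a problem whose NO instances stay far from covered even when more sets are allowed.

### 5.1 Robust Set Coverage

**Definition 5.1 (Robust Set Coverage).** We are given a nonempty universe $U$, an indexed family $\mathscr C$ of subsets of $U$, an integer $t\ge1$, and $\delta\in(0,1]$. In a YES instance, at most $t$ sets suffice to cover $U$. In a NO instance, every choice of at most $3t$ sets leaves at least $\delta|U|$ elements uncovered.

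**Lemma 7.** *(a) Robust set coverage is $\mathsf W[1]$-hard parameterized by $t+1/\delta$. (b) Assuming randomized Gap-ETH, for $\delta=2^{-26}$ it cannot be solved in time $g(t)\cdot M^{o(t)}$ for any function $g$, where $M$ is the input size.*

The proof is in Appendix A.

Let $(U_0,\mathscr C_0,t_0,\delta)$ be an instance. By adding empty sets, assume $|\mathscr C_0|\ge t_0$. By replicating all elements equally often, assume $\rho:=|U_0|\ge|\mathscr C_0|$. Let $(U,\mathscr C)$ be the disjoint union of $N=\lfloor6/\delta\rfloor+1$ copies of the instance, and let $t=Nt_0$. Then:

- **(P1)** Every set has at most $\rho$ elements, and $|\mathscr C|\le t\rho$.
- **(P2)** In the YES case, some $t$ distinct members of $\mathscr C$ cover $U$.
- **(P3)** In the NO case, every choice of at most $2t+2$ sets leaves more than $2\rho$ elements uncovered.

Only (P3) needs an argument. The number of copies that receive more than $3t_0$ sets is at most $(2Nt_0+2)/(3t_0+1)$. This is at most $2N/3$, since $N\ge3$. The other copies contain at least $N\delta\rho/3>2\rho$ uncovered elements.

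### 5.2 Reduction to Hybrid k-Center

Set
$$s=t+1,\qquad k=3s,\qquad r=2s\rho+1,\qquad B=sr+1.$$
There are $s$ *small* clusters of capacity $r$ and $2s$ *large* clusters of capacity $n$. The colors are $0$ and the pairs $(j,e)\in[2s]\times U$. Every color has the bound $B$. The graph has the following vertices, each of which is both a client and a location.

1. An *apex* $a$ and, for each $S\in\mathscr C$, a vertex $f_S$ adjacent to $a$. These have color 0.
2. *Hubs* $h_1,\dots,h_{2s}$, of color 0.
3. For every $j\in[2s]$, $S\in\mathscr C$ and $e\in S$, a *connector* $x_{j,S,e}$ of color $(j,e)$, adjacent to $h_j$ and $f_S$.
4. *Leaves*, each adjacent to a single hub.

The leaves are chosen so that, for every $e\in U$, the neighbors of $h_j$ include exactly $B+1$ vertices of color $(j,e)$ and exactly $B$ vertices of each color $(j',e)$ with $j'\ne j$. This is possible because each color has at most $|\mathscr C|\le B$ connectors.

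Let the *star* $Z_j$ consist of $h_j$ and its neighbors. The stars are pairwise disjoint.

**Lemma 8.** *In the YES case, there is a hard solution of radius 1.*

*Proof.* Let $S_1,\dots,S_t$ be as in (P2), and partition $U$ into sets $U_i\subseteq S_i$. For $i\le t$, the $i$-th small cluster has center $f_{S_i}$ and consists of
$$\{f_{S_i}\}\cup\{x_{j,S_i,e}:j\in[2s],\ e\in U_i\}.$$
The last small cluster has center $a$ and consists of $a$ and the remaining vertices $f_S$. By (P1), each small cluster has at most $r\le B$ vertices.

The $j$-th large cluster has center $h_j$ and consists of the rest of $Z_j$. The star $Z_j$ has lost exactly one vertex of each color $(j,e)$, so all color bounds hold. The $k$ centers are distinct. ∎

**Lemma 9.** *In the NO case, every hard solution has radius at least 3.*

*Proof.* Distances are integers, so suppose there is a hard solution of radius at most 2.

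A leaf of $Z_j$ can be served only by a center in $Z_j$. The star $Z_j$ has at least $B>sr$ leaves, which is more than the small clusters can hold together. Hence, every star contains the center of a large cluster. There are $2s$ stars and $2s$ large clusters, so each star contains exactly one such center, and no large cluster is centered at $a$.

Let $J$ be the set of indices $j$ such that $Z_j$ contains no center of a small cluster. Then $|J|\ge s$. Let $X=\bigcup_{j\in J}Z_j$. Exactly $|J|$ clusters have their centers in $X$. Call the others *external*. There are $3s-|J|\le2t+2$ external clusters.

Say that a set $S$ is *named* if some external cluster is centered at $f_S$ or at a connector adjacent to $f_S$. Each cluster names at most one set. By (P3), at least $2\rho+1$ elements lie in no named set.

Fix such an element $e$ and an index $j\in J$. The set $X$ contains $|J|B+1$ vertices of color $(j,e)$. The clusters centered in $X$ hold at most $|J|B$ of them, so one belongs to an external cluster. This vertex cannot be a leaf, since its center is outside $X$. Therefore, it is a connector $x_{j,S,e}$ with $e\in S$.

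Outside $Z_j$, the only vertices within distance 2 of $x_{j,S,e}$ are $f_S$, the connectors adjacent to $f_S$, and $a$. Since $S$ is not named, the center must be $a$.

Different pairs $(j,e)$ give vertices of different colors. Thus, the clusters centered at $a$ contain at least $s(2\rho+1)>r$ vertices in total, where we use $s\ge2$. But hard assignment allows only one cluster at $a$, and this cluster is small. This is a contradiction. ∎

**Proof of Theorem 1.** By Lemmas 8 and 9, a $(3-\varepsilon)$-approximation decides robust set coverage. The construction takes time polynomial in the input size and $1/\delta$, and $k=O(t_0/\delta)$. The two claims now follow from the two parts of Lemma 7. ∎

## 6 FPT Hardness: k-Supplier Problem

We reduce from 3-SAT with $p^2$ variables to an instance with $k=O(p)$ and $n=2^{O(p)}$. An assignment is encoded by a binary matrix with $O(p)$ rows and $p$ columns, and each row is written by choosing one center. As in Section 4.2, a hub can stand in for such a center, which erases that row. Hard assignment limits the number of erased rows to the number of hubs. We therefore need an encoding that tolerates this many erasures.

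### 6.1 Encoding the Assignments

Add unused variables so that the formula has exactly $p^2$ variables, and split them into $p$ blocks of size $p$. Let $A=[p]\times\{0,1\}^p$. The pair $(\ell,\sigma)\in A$ stands for the assignment $\sigma$ to block $\ell$. Note that $|A|\le4^p$. In this section, $t=320p$.

**Lemma 10.** *In time $2^{O(p)}$, one can find sets $w_\alpha\subseteq[t]$ for $\alpha\in A$ such that*
$$|(w_{\alpha_1}\cap w_{\alpha_2}\cap w_{\alpha_3})\setminus w_{\alpha_0}|>2p$$
*whenever $\alpha_0\notin\{\alpha_1,\alpha_2,\alpha_3\}$. The indices $\alpha_1,\alpha_2,\alpha_3$ need not be distinct.*

*Proof.* Choose the sets independently and uniformly at random. For an admissible quadruple, let $X$ be the size on the left. Each element of $[t]$ contributes to $X$ independently, with probability at least $1/16$. Hence,
$$\mathbb E[2^{-X}]\le(31/32)^t<2^{-t/32}=2^{-10p}.$$
There are at most $2^{8p}$ quadruples, so the sum of $2^{-X}$ over all of them has expectation below $2^{-2p}$.

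Fix the $t|A|$ random bits one at a time, never increasing the conditional expectation of this sum. Each conditional expectation is a sum of at most $2^{8p}$ products of $t$ explicit factors, so this takes time $2^{O(p)}$. At the end, every term is below $2^{-2p}$, that is, $X>2p$. ∎

For an assignment $\tau=(\tau_1,\dots,\tau_p)$ to the blocks, let $M(\tau)$ be the $t\times p$ binary matrix whose column $\ell$ is the indicator vector of $w_{\ell,\tau_\ell}$.

A *test* is a pair $(I,S)$ with $I\subseteq[t]$, $S\subseteq[p]\times\{0,1\}$ and $1\le|S|\le3$. A vector $y\in\{0,1\}^p$ *meets* $S$ if $y_\ell=b$ for some $(\ell,b)\in S$. An assignment $\tau$ *passes* the test if some row of $M(\tau)$ with index in $I$ meets $S$.

The test is *valid* if it is passed by every $\tau$ that satisfies all clauses lying entirely within the blocks mentioned in $S$. In particular, a satisfying assignment passes every valid test.

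There are $2^{O(p)}$ tests, and the validity of each depends on at most three blocks. So we can list the valid tests in time $2^{O(p)}$. If a valid test has $I=\emptyset$, the formula is unsatisfiable and we stop.

### 6.2 Reduction to Color-Capacitated k-Supplier

The locations are the $2p$ *hubs* $h_{\ell,b}$ for $(\ell,b)\in[p]\times\{0,1\}$, and the vertices $f_{i,y}$ for $i\in[t]$ and $y\in\{0,1\}^p$.

Every valid test $c=(I,S)$ is a color, with the following clients.

1. One client $u_c$, adjacent to the hubs $h_{\ell,b}$ with $(\ell,b)\in S$.
2. For every $(\ell,b)\in S$ and every $f=f_{i,y}$ with $y_\ell=b$, a client $x_{c,\ell,b,f}$ adjacent to exactly $h_{\ell,b}$ and $f$.

Let $Q=t\,2^{p-1}$. Then color $c$ has $|S|Q+1$ clients.

There are $t$ *row clusters*, indexed by $[t]$, and $2p$ *hub clusters*, indexed by the pairs $(\ell,b)$. Their bounds for the color $c=(I,S)$ are as follows.

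- Row cluster $i$ has bound 1 if $i\in I$, and 0 otherwise.
- Hub cluster $(\ell,b)$ has bound $Q$ if $(\ell,b)\in S$, and 0 otherwise.

Thus, $k=322p$, and the instance can be built in time $2^{O(p)}$.

**Lemma 11.** *If the formula is satisfiable, there is a hard solution of radius at most 1.*

*Proof.* Let $\tau$ be a satisfying assignment, and let $y^1,\dots,y^t$ be the rows of $M(\tau)$. Center row cluster $i$ at $f_{i,y^i}$ and hub cluster $(\ell,b)$ at $h_{\ell,b}$. These centers are distinct.

For each color $c=(I,S)$, choose $i\in I$ and $(\ell,b)\in S$ with $y^i_\ell=b$, and let $f=f_{i,y^i}$. Put $x_{c,\ell,b,f}$ in row cluster $i$, and put $u_c$ in hub cluster $(\ell,b)$. Put every other client of color $c$ in the cluster of its adjacent hub. Each hub cluster indexed by $S$ receives exactly $Q$ clients of color $c$, so all bounds hold. ∎

**Lemma 12.** *If there is a hard solution of radius below 5, the formula is satisfiable.*

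*Proof.* Let $W\subseteq[t]$ be the set of row clusters centered at hubs. By hard assignment, $|W|\le2p$. Every other row cluster $i$ is centered at some $f_{i',y}$, and we set $y^i=y$. We first show the following.

> $(*)$ If $(I,S)$ is valid and $I\cap W=\emptyset$, then $y^i$ meets $S$ for some $i\in I$.

The hub clusters hold at most $|S|Q$ clients of this color. So some client $v$ of this color lies in a row cluster $i\in I$. Let $f$ be the center of that cluster. The graph is bipartite, so $d(f,v)$ is 1 or 3.

Every neighbor of $f$ has exactly one other neighbor, which is a hub of the form $h_{\ell,y^i_\ell}$. In both cases, $v$ is therefore adjacent to such a hub. All hubs adjacent to $v$ are indexed by $S$. This proves $(*)$.

Next, we decode an assignment. Let $Y_{\ell,b}=\{i\in[t]\setminus W:y^i_\ell=b\}$. By $(*)$, the test $(Y_{\ell,0},\{(\ell,1)\})$ is not valid, so some assignment fails it. Let $\sigma_\ell$ be the restriction of that assignment to block $\ell$. Then $w_{\ell,\sigma_\ell}$ is disjoint from $Y_{\ell,0}$, and hence
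$$w_{\ell,\sigma_\ell}\setminus W\subseteq Y_{\ell,1}.\tag{1}$$

We claim that $\sigma=(\sigma_1,\dots,\sigma_p)$ satisfies the formula. Suppose it violates a clause, and let $D$ be the set of at most three blocks containing the variables of that clause. Consider the test
$$I=\bigcap_{\ell\in D}Y_{\ell,1},\qquad S=\{(\ell,0):\ell\in D\}.$$
By $(*)$, this test is not valid. So it is failed by some $\tau$ that satisfies the clause. Failing the test means that $I\subseteq w_{\ell,\tau_\ell}$ for all $\ell\in D$.

Since $\tau$ satisfies the clause and $\sigma$ does not, $\tau_{\ell_0}\ne\sigma_{\ell_0}$ for some $\ell_0\in D$. By (1),
$$\Big(\bigcap_{\ell\in D}w_{\ell,\sigma_\ell}\Big)\setminus w_{\ell_0,\tau_{\ell_0}}\subseteq W.$$
By Lemma 10, the left side has more than $2p$ elements. This contradicts $|W|\le2p$. ∎

**Proof of Theorem 2.** By Lemmas 11 and 12, a $(5-\varepsilon)$-approximation decides satisfiability. Since $k=322p$ and $n=2^{O(p)}$, a running time of $2^{o(k^2)}\cdot n^{O(1)}$ is $2^{o(p^2)}$. The formula has $p^2$ variables, so this contradicts ETH. ∎

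## 7 Conclusion

Assuming ETH, the optimal factors for the constrained clustering framework with hard assignment are 3 for $k$-center and 5 for $k$-supplier within the running time of [GJ]. More FPT time does not help for $k$-center. For $k$-supplier, a dependence of $2^{\Theta(k^2)}$ is necessary and sufficient to return to factor 3.

The lower bounds are proved for the two problems of Table 1, and not for each of the eight problems of [GJ] separately. In particular, we do not settle whether hard $k$-center with cluster-wise size bounds alone has an FPT 2-approximation. We also do not settle whether Theorem 2 holds when the color bounds are the same for all clusters. Finally, the constant in the exponent of the optimal list size lies between $1/8$ and $1/4$.

## Appendix A: Proof of Lemma 7

**Part (a).** We reduce from the problem of finding a $\kappa$-clique in a $\kappa$-partite graph $G$ with parts $V_1,\dots,V_\kappa$. This problem is $\mathsf W[1]$-hard [CFK+].

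Let $t=\binom\kappa2$ and $q=36t^2$. Take a family $\Psi$ of functions $V(G)\to[q]$, of size polynomial in $|V(G)|$ and $q$, under which any two distinct vertices collide with probability at most $1/q$ [CW]. For $\psi\in\Psi$ and $v\in V_i$, write $\hat\psi(v)=(i,\psi(v))$. Let $\mathcal Y$ be the set of all graphs on $[\kappa]\times[q]$ without a $\kappa$-clique.

The universe is $\Psi\times\mathcal Y$, and $\delta=1/(2|\mathcal Y|)$. Both $t$ and $\delta$ depend only on $\kappa$. For every edge $uv$ of $G$, create the set
$$S_{uv}=\{(\psi,Y):\hat\psi(u)\hat\psi(v)\text{ is not an edge of }Y\}.$$

Suppose $G$ has a $\kappa$-clique. Each $\hat\psi$ maps it to $\kappa$ distinct vertices, and each $Y\in\mathcal Y$ misses an edge among them. So the sets of the $t$ clique edges cover the universe.

Now suppose $G$ has no $\kappa$-clique, and choose at most $3t$ edges. They have at most $6t$ endpoints. Since $\binom{6t}2/q<1/2$, at least half of the functions $\psi$ are injective on these endpoints. For each such $\psi$, the images of the chosen edges form a graph $Y\in\mathcal Y$, and $(\psi,Y)$ is uncovered. Thus, at least a $\delta$ fraction of the universe is uncovered.

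**Part (b).** A label cover instance consists of a bipartite graph, an alphabet $\Sigma_u$ for every vertex $u$, and a map $\pi_{uv}:\Sigma_u\to\Sigma_v$ for every edge from a left vertex $u$ to a right vertex $v$. A labeling of the left vertices *agrees* at $v$ if all neighbors of $v$ project to the same symbol. We use the following case of [Man, Theorem 9].

> Assume randomized Gap-ETH, and fix $\eta>0$ and a function $g$. Consider bi-regular instances of size $M$ with $t$ left vertices and right degree 2. No $g(t)\cdot M^{o(t)}$ time algorithm distinguishes instances in which some labeling agrees everywhere from instances in which every labeling agrees at less than an $\eta$ fraction of the right vertices.

Take $\eta=1/576$. Embed the right alphabets in a field of characteristic 2 with at most $2M$ elements. For each polynomial of degree less than 24 over this field, take the function that returns the first bit of its value. This gives an indexed family $\Phi$ of $M^{O(1)}$ Boolean functions. The values of a random member at up to 24 distinct symbols are independent and uniform.

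Let $V$ be the set of right vertices, and call the two neighbors of $v\in V$ by the names $u_0(v)$ and $u_1(v)$. The universe is $V\times\Phi$. For every left vertex $u$ and every $\sigma\in\Sigma_u$, create the set
$$S_{u,\sigma}=\{(v,\varphi):u=u_b(v)\text{ and }\varphi(\pi_{uv}(\sigma))=b\text{ for some }b\in\{0,1\}\}.$$
If a labeling agrees everywhere, its $t$ sets cover the universe.

In the NO case, choose at most $3t$ sets. They give each left vertex a list of labels. Fewer than $t/4$ lists have more than 12 labels. By bi-regularity, at least half of the right vertices have two neighbors whose lists have size at most 12. Call these right vertices *light*.

Label each left vertex uniformly at random from its list, or arbitrarily if the list is empty. If the two projected lists of a light vertex intersect, the labeling agrees there with probability at least $1/144$. So fewer than $144\eta|V|=|V|/4$ light vertices have intersecting projected lists.

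Hence, at least $|V|/4$ light vertices $v$ have disjoint projected lists. For each of them, at least a $2^{-24}$ fraction of the functions $\varphi$ equal 1 on the projected list of $u_0(v)$ and 0 on that of $u_1(v)$. These pairs $(v,\varphi)$ are uncovered, and they form at least a $2^{-26}$ fraction of the universe. ∎

## Appendix B: Proof of Theorem 5

Let $\operatorname{rk}$ be the rank function of the matroid. We use the matroid partition algorithm [EF]. Given several matroids on $C$, it runs in polynomial time and returns one of two things. The first is a partition of $C$ into one independent set for each matroid. The second is a set $X$ whose ranks in these matroids sum to less than $|X|$.

**Algorithm.** Compute $H$ by Lemma 6. For every candidate radius $R$ and every tuple $(g_1,\dots,g_k)\in H^k$, perform a trial consisting of at most $k+1$ of the following rounds.

1. Let $G=\{g_1,\dots,g_k\}$, without repetitions. Try to partition $C$ into independent sets $I_g\subseteq\operatorname{ball}(g,2R)$, one for each $g\in G$.
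2. If this succeeds, add empty clusters at unused locations, record the resulting hard solution, and end the trial.
3. Otherwise, we obtain a set $X$ with $\sum_{g\in G}\operatorname{rk}(Y_g)<|X|$, where $Y_g=X\cap\operatorname{ball}(g,2R)$. Choose $g\in G$, $y\in Y_g$ and $i\in[k]$ uniformly at random, and set $g_i:=y$. If the chosen $Y_g$ is empty, end the trial.

Repeat each trial $(2k^4)^k$ times, and return the best recorded solution. The running time is $k^{O(k)}\cdot n^{O(1)}$.

**Analysis.** Fix an optimal solution $(F,\mathbb O)$ with radius $R$. Consider a starting tuple in which $g_i\in O_i\cap H$ if this set is nonempty, and $g_i=\nu(f_i)$ otherwise. Let $D$ be the set of these starting centers, so $|D|\le k$. Initially, the following hold for every $i$.

- **(I1)** $d(f_i,g_i)\le R$.
- **(I2)** If $g_i\notin O_i$, then $g_i\in D$ and $O_i\cap D=\emptyset$.

Suppose both hold and Step 1 fails. Let $K_g$ be the union of the clusters $O_i$ with $g_i=g$. The sets $K_g$ partition $C$, and $K_g\subseteq\operatorname{ball}(g,2R)$ by (I1). Hence $\sum_g|Y_g\cap K_g|=|X|$, and some $g\in G$ satisfies
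$$|Y_g\cap K_g|>\operatorname{rk}(Y_g).$$

At most one of the clusters forming $K_g$ contains $g$. Being independent, that cluster has at most $\operatorname{rk}(Y_g)$ points in $Y_g$. So $Y_g$ meets a cluster $O_i$ with $g_i=g\notin O_i$. By (I2), $g\in D$, and the set $P=(Y_g\cap K_g)\setminus D$ is nonempty.

Since $C$ is a union of $k$ independent sets,
$$|Y_g|\le k\cdot\operatorname{rk}(Y_g)<k(|P|+k)\le2k^2|P|.$$
Therefore, with probability at least $1/(2k^4)$, Step 3 chooses this $g$, a point $y\in P$, and the index $i$ with $y\in O_i$. Such a choice preserves (I1) and (I2), and it reduces the number of indices with $g_i\in D$ by one.

As shown above, Step 1 can fail only while some $g_i$ lies in $D$. So after at most $k$ such choices it succeeds, giving a hard solution of radius at most $2R$. One trial thus succeeds with probability at least $(2k^4)^{-k}$, and the repetitions raise this to at least $1-1/e>1/2$. ∎
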